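\documentclass[a4paper, 11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, bm, booktabs, enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{defin}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}

\title{A Phase Transition for the Weights of\\ Pareto-Optimal Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Every Pareto-optimal matching maximises a positively weighted sum of the agents' payoffs. A recent formulation for optimising over such matchings treats these weights as bounded variables. We ask how large the bound must be on a typical instance. For $n$ agents with independent uniform payoffs, we prove a phase transition at $\Omega^{-2}\approx 3.109$ items per agent, where $\Omega e^{\Omega}=1$. Below this ratio, the smallest bound that supports all Pareto-optimal matchings is $e^{\Theta(n)}$. Above it, the smallest bound is $n^{\gamma+o(1)}$, and we determine the exponent $\gamma>1$ exactly.
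\end{abstract}

\section{Introduction}
\label{sec:intro}

Weighted sums are the standard certificate of Pareto-optimality: an outcome that maximises a positively weighted sum of payoffs cannot be dominated. The ratio of the largest to the smallest weight shows how unequally a planner must treat the agents to justify the outcome. It also bounds the trade-offs between agents, as in the theory of proper efficiency \citep{geoffrion}.

The size of the weights matters computationally as well. Finding a Pareto-optimal allocation of highest welfare is $\mc{NP}$-hard \citep{biro}. \Citet{rossum} view this problem as a case of linear optimisation over Pareto-optimal solutions, called \textsc{Max-Pareto}, and solve it with a bilinear program in which the weights are variables. For numerical reasons, they restrict the weights to an interval $[1,\bar w]$. They construct an instance that requires $\bar w\geq (n-1)^{n-1}$, and run experiments on random instances with $\bar w$ proportional to the number of items. Their construction does not indicate which bound a random instance requires.

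Earlier work on random instances concerns other quantities. \citet{che} show that all Pareto-efficient mechanisms asymptotically attain the utilitarian upper bound. \citet{ortega} count the agents who envy nobody, or whom nobody envies, under specific mechanisms. Improving on \citet{gan}, \citet{manurangsi} show that envy-free assignments appear at $e$ items per agent. The family of all Pareto-optimal matchings is studied by \citet{asinowski}, but in the worst case. We are not aware of any result on the weights required to support this family in a random instance.

In this work, we determine these weights. Since all Pareto-optimal matchings have nearly maximal total payoff, one might expect moderate weights to suffice. We show instead that exponential weights are typical below $\Omega^{-2}\approx3.109$ items per agent, where $\Omega e^\Omega=1$. Above this ratio, the required bound drops to $n^{\gamma+o(1)}$ for an explicit exponent $\gamma$. This exponent always exceeds one, so a bound proportional to the number of items is insufficient on both sides of the threshold. The transition is caused by the emergence of envy chains of linear length, and it occurs at a different ratio from the one for envy-free assignments.

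We define the model and the exponent in Section~\ref{sec:problem}, and relate weights to envy chains in Section~\ref{sec:properties}. Section~\ref{sec:explore} develops a method for finding such chains. We treat the exponential regime in Section~\ref{sec:exp} and the polynomial regime in Section~\ref{sec:poly}. Section~\ref{sec:heuristic} discusses the consequences for the bounded weight heuristic.

\section{Problem Description}
\label{sec:problem}

Fix $\alpha\in(0,1]$, and consider $n$ agents and $m:=\lceil n/\alpha\rceil$ items. Agent $i$ derives payoff $u_{ia}$ from item $a$, and payoff zero when unmatched. The $u_{ia}$ are independent and uniform on $(0,1)$, so we may assume that they are distinct. We often work with the \emph{costs} $x_{ia}:=m(1-u_{ia})$, which are uniform on $(0,m)$. A matching is Pareto-optimal (PO) when no other matching gives all agents a weakly higher payoff and some agent a strictly higher one. Every PO matching $M$ gives each agent $i$ an item $M(i)$.

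A vector $\bm w\in\mathbb{R}^n_{++}$ \emph{supports} $M$ when $M$ maximises $\sum_i w_iu_{i,M(i)}$ over all matchings. Define
\[
W(M):=\min\Big\{\max_i w_i:\ \bm w\geq\bm 1\text{ supports }M\Big\},\qquad W:=\max_{M\text{ PO}}W(M).
\]
With bound $\bar w$, the program of \citet{rossum} optimises over the union of those faces of the matching polytope that maximise the weighted payoff for some $\bm w\in[1,\bar w]^n$. The vertices of these faces are the PO matchings with $W(M)\leq\bar w$. Hence, the program solves \textsc{Max-Pareto} for every linear objective if and only if $\bar w\geq W$. Our goal is to determine $W$.

The answer involves the following function. For $\beta,z>0$ and $\theta\in[0,1)$, let
\begin{equation}
\label{eq:F}
F(\beta,z,\theta):=\int_{\mathbb{R}^3_+}\Big(1+\frac g\ell\Big)^{\theta}e^{-\beta(x+g)}\,ze^{-z\ell}\,dx\,dg\,d\ell
=\frac1{\beta^2}\int_0^\infty\frac{(1+zs/\beta)^\theta}{(1+s)^2}\,ds.
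\end{equation}
The equality holds because the ratio of two independent standard exponential variables has density $(1+s)^{-2}$. For $\alpha\leq1/e$, let $t\in(0,1]$ solve $te^{-t}=\alpha$, and put
\begin{equation}
\label{eq:rho}
\rho(\theta):=\alpha F(e^{-t},e^{-\alpha},\theta)=te^t\int_0^\infty\frac{(1+e^{t-\alpha}s)^\theta}{(1+s)^2}\,ds.
\end{equation}
This function is continuous, strictly increasing, and unbounded as $\theta\uparrow1$. Moreover, $\rho(0)=te^t<1$ if and only if $t<\Omega$, i.e., $\alpha<\Omega^2$. In that case, we define $\gamma>1$ by
\[
\rho(1/\gamma)=1.
\]

An event holds \emph{with high probability} (w.h.p.) when its probability tends to one as $n\to\infty$. We call a probability \emph{negligible} when it is $O(\exp(-n^c))$ for some constant $c>0$. All constants may depend on $\alpha$.

\section{Structural Properties}
\label{sec:properties}

The results in this section are deterministic. In a \emph{serial dictatorship}, agents successively pick their cheapest remaining item. A matching is PO if and only if it results from some picking order \citep{abdulkadiroglu,abraham}.

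Given a PO matching $M$, write $y_i:=x_{i,M(i)}$ and $d_{ia}:=x_{ia}-y_i$. Agent $i$ \emph{envies} item $a$ when $d_{ia}<0$, in which case $a$ is held by an agent who picks earlier. An \emph{envy chain} is a sequence of agents $i_1,\dots,i_k$, $k\geq1$, in which $i_j$ envies $M(i_{j+1})$ for all $j<k$. Its agents are necessarily distinct, and its \emph{gains} are $g_j:=-d_{i_j,M(i_{j+1})}$. An item is a \emph{favourite} when it is the cheapest item of some agent. Favourites are matched in every PO matching.

We first recall the price characterisation of optimal assignments \citep{shapley}.
\begin{lem}
\label{lem:prices}
A vector $\bm w\in\mathbb{R}^n_{++}$ supports $M$ if and only if there exist prices $\bm p\in\mathbb{R}^m_+$, equal to zero on unmatched items, such that
\begin{equation}
\label{eq:prices}
p_{M(i)}-p_a\leq w_id_{ia}\qquad\text{for all agents $i$ and items $a$.}
\end{equation}
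\end{lem}
\begin{proof}
Every maximiser matches all agents. Thus, $\bm w$ supports $M$ if and only if $M$ minimises $\sum_iw_ix_{i,M(i)}$ among the matchings that do so. The stated conditions are dual feasibility and complementary slackness for this assignment problem.
\end{proof}

Prices increase along an envy chain. When the agents have low-priced alternatives, the increase is multiplicative.
\begin{lem}
\label{lem:lower}
Let $\bm w$ support $M$ with prices $\bm p$, and let $i_1,\dots,i_k$ be an envy chain with $k\geq2$. Suppose that, for each $j\geq2$, an item $b_j$ and a number $\ell_j>0$ satisfy $p_{b_j}\leq p_{M(i_1)}$ and $d_{i_j,b_j}\leq\ell_j$. Then
\[
\frac{w_{i_k}}{w_{i_1}}\geq\frac{g_1}{\ell_k}\prod_{j=2}^{k-1}\Big(1+\frac{g_j}{\ell_j}\Big).
\]
\end{lem}
\begin{proof}
Let $\pi_j:=p_{M(i_j)}-p_{M(i_1)}$. By \eqref{eq:prices}, we have $\pi_{j+1}\geq\pi_j+w_{i_j}g_j$ for $j<k$, and $w_{i_j}\geq\pi_j/\ell_j$ for $j\geq2$. Hence $\pi_2\geq w_{i_1}g_1$ and $\pi_{j+1}\geq(1+g_j/\ell_j)\pi_j$ for $2\leq j<k$. Combining these inequalities with $w_{i_k}\geq\pi_k/\ell_k$ proves the claim.
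\end{proof}

In the other direction, the familiar idea of letting weights decrease rapidly along the picking order gives a bound for every instance. Let $\delta_i:=\min(\{1\}\cup\{d_{ia}:d_{ia}>0\})$.
\begin{lem}
\label{lem:crude}
Every PO matching satisfies $W(M)\leq\prod_i(1+y_i)/\delta_i$.
\end{lem}
\begin{proof}
Number the agents in reverse picking order. Set $p_{M(i)}:=\prod_{j<i}(1+y_j)/\delta_j$ and $w_i:=p_{M(i)}/\delta_i$. These weights lie between one and the stated bound. If $d_{ia}>0$, then $w_id_{ia}\geq p_{M(i)}$. If $d_{ia}<0$, then $a=M(j)$ for some $j>i$, so $p_a\geq p_{M(i)}+w_iy_i\geq p_{M(i)}-w_id_{ia}$. Thus \eqref{eq:prices} holds.
\end{proof}

This bound is too weak to yield the exact exponent. It compares each agent's item with her next best one, although it is often cheaper to raise the price of that alternative. The following definition identifies agents whose items can be given a high price at little expense.
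\begin{defin}
\label{def:heavy}
Let $m>n$, let $M$ be PO, and let $D\geq2$ be an integer. Agent $i$ is \emph{irregular} when $y_i>D$ or $\delta_i<1/D$. An agent is \emph{heavy} when she starts an envy chain that has $D$ agents or ends in an irregular agent, and \emph{light} otherwise. Let $\ell_i$ be the smallest positive $d_{ib}$ over all items $b$ that are not favourites or are held by heavy agents. Finally, let
\[
\Pi(M):=\max\ \prod_{j=1}^k\Big(1+\frac{g_j}{\ell_{i_j}}\Big),
\]
where the maximum ranges over all envy chains $i_1,\dots,i_k$, and $g_k:=1$.
\end{defin}
Every unmatched item is a candidate for $b$, so $\ell_i$ is well defined.

\begin{lem}
\label{lem:refined}
It holds that $W(M)\leq D(1+D^2)^D\,\Pi(M)\max\{1,\max_i\ell_i\}$.
\end{lem}
\begin{proof}
Let $P_i$ be the maximum of $\prod_{j<k}(1+g_j/\ell_{i_j})$ over the envy chains ending in $i_k=i$, so that $1\leq P_i\leq\Pi(M)$. For light $i$, let $h_i<D$ be the largest number of agents in an envy chain starting in $i$. Set
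\begin{align*}
p_{M(i)}&:=\Pi(M)(1+D^2)^{D-h_i}, & w_i&:=Dp_{M(i)} &&\text{if $i$ is light},\\
p_{M(i)}&:=P_i, & w_i&:=P_i/\ell_i &&\text{if $i$ is heavy}.
\end{align*}
We verify \eqref{eq:prices}. First, let $i$ be light. If $d_{ia}>0$, then $d_{ia}\geq1/D$ and $w_id_{ia}\geq p_{M(i)}$. If $d_{ia}<0$, then $d_{ia}\geq-D$, and $a$ is held by a light agent $j$ with $h_j<h_i$. Hence $p_a\geq(1+D^2)p_{M(i)}\geq p_{M(i)}-w_id_{ia}$.

Next, let $i$ be heavy. If $d_{ia}\geq\ell_i$, then $w_id_{ia}\geq p_{M(i)}$. If $0<d_{ia}<\ell_i$, then $a$ is a favourite held by a light agent, so $p_a\geq\Pi(M)\geq p_{M(i)}$. If $d_{ia}<0$ and $a=M(j)$, then $p_a\geq P_j\geq P_i(1-d_{ia}/\ell_i)=p_{M(i)}-w_id_{ia}$.

All weights lie between $1/\max\{1,\max_i\ell_i\}$ and $D(1+D^2)^D\Pi(M)$. Rescaling completes the proof.
\end{proof}

Finally, we need a way to control all PO matchings at once. A matching $\mu$ of a set of agents $J$ is \emph{envy-free} when $u_{j,\mu(j)}>u_{j,\mu(j')}$ for all distinct $j,j'\in J$.
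\begin{lem}
\label{lem:dominate}
Let $\mu$ be an envy-free matching of $J$, and let $M$ be a PO matching in which no agent outside $J$ holds an item of $\mu(J)$. Then $u_{j,M(j)}\geq u_{j,\mu(j)}$ for all $j\in J$.
\end{lem}
\begin{proof}
Suppose not, and let $j$ be the first agent in the picking order who violates the inequality. Then $\mu(j)$ was picked by an earlier agent $j'\in J$. It follows that $u_{j',\mu(j)}\geq u_{j',\mu(j')}$, contradicting envy-freeness.
\end{proof}

\section{Exploring Random Instances}
\label{sec:explore}

Both of our lower bounds require a PO matching with a suitable envy chain. We construct chains in a limiting tree in Section~\ref{subsec:tree}, and transfer them to finite instances in Section~\ref{subsec:trials}.

\subsection{The Poisson Tree}
\label{subsec:tree}

We use a bipartite version $\mc T$ of the Poisson weighted infinite tree of \citet{aldous}. Its root is an item. The children of an item are agents, whose edge costs form a Poisson process of rate $\alpha$ on $(0,\infty)$. The children of an agent are items, whose edge costs form a Poisson process of rate one. All processes are independent. The \emph{preferred} items of an agent are the children that cost her less than her parent.

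\begin{defin}
A \emph{witness} for item $a$ is a finite subtree rooted at $a$ in which every item has exactly one child, and the children of every agent are exactly her preferred items. Its \emph{height} is the largest number of agents on a downward path.
\end{defin}
Suppose that a witness occurs in a finite instance, with distinct vertices and with all preferred items of its agents included. Let its agents pick first, from the leaves upwards. Each of them then receives her parent, so the downward paths become envy chains of a PO matching.

Let $\beta_h$ be the probability that an item has no witness of height at most $h$. A child agent at cost $y$ has such witnesses for all her preferred items with probability $e^{-\beta_hy}$. Therefore,
\[
\beta_0=1,\qquad\beta_{h+1}=\exp\Big(-\alpha\int_0^\infty e^{-\beta_hy}\,dy\Big)=e^{-\alpha/\beta_h}.
\]
The sequence decreases to $e^{-t}$, the largest fixed point, when $\alpha\leq1/e$. It decreases to zero otherwise.

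Fix an integer $R\geq1$, and consider a downward path $a_1,i_1,a_2,\dots,i_R,a_{R+1}$. We call $a_{R+1}$ an \emph{exit} of $a_1$ when, for every $j$, item $a_{j+1}$ is a preferred item of $i_j$ and all other preferred items of $i_j$ have a witness of height at most $R-j$. Any witness for an exit thus extends to a witness for $a_1$.

The \emph{spare} of $i_j$ is her cheapest non-preferred child $b_j$ that has no witness of height one. In other words, every child of $b_j$ has a preferred item. The \emph{value} of the exit is
\[
Y:=\prod_{j=1}^R\Big(1+\frac{g_j}{\ell_j}\Big),\qquad g_j:=x_{i_j,a_j}-x_{i_j,a_{j+1}},\qquad\ell_j:=x_{i_j,b_j}-x_{i_j,a_j}.
\]

\begin{lem}
\label{lem:exits}
For $\theta\in[0,1)$, the expected sum of $Y^\theta$ over the exits of the root equals $\prod_{h=0}^{R-1}\alpha F(\beta_h,e^{-\alpha},\theta)$. In particular, the expected number of exits is $\prod_{h=0}^{R-1}\alpha/\beta_h^2$.
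\end{lem}
\begin{proof}
We apply the Mecke formula at each step of the path. Agent $i_j$ at cost $x+g$ and item $a_{j+1}$ at cost $x$ have intensity $\alpha\,dx\,dg$. The other preferred items have the required witnesses with probability $e^{-\beta_{R-j}(x+g)}$. Independently, $\ell_j$ is exponential with rate $\beta_1=e^{-\alpha}$. The subtree of $a_{j+1}$ is an independent copy of $\mc T$. Integrating and using \eqref{eq:F} gives the result.
\end{proof}

We also need a truncated version. Given constants $L\geq1$ and $K$, the \emph{block} of an item is the subtree formed by the downward paths from that item with at most $2R$ edges, each of cost at most $L$. An exit is \emph{admissible} when all $g_j\geq1/L$, the block contains its path and a choice of the required witnesses, and the block has at most $K$ vertices. The admissible exits are determined by the block. By monotone convergence, restricting Lemma~\ref{lem:exits} to admissible exits changes the expectation arbitrarily little, provided that first $L$ and then $K$ is chosen large enough.

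\subsection{Trials}
\label{subsec:trials}

A \emph{probe} of a vertex at level $\lambda$ reveals its unrevealed edges of cost at most $\lambda$, one by one in order of increasing cost. A \emph{trial} with level $\lambda$ and budget $K$ first probes a previously unprobed item, its root. It then probes vertices that it has found, each at most once, following a rule that depends only on the unlabelled tree found so far and its costs. A vertex is \emph{touched} once it is a root or an endpoint of a revealed edge.

The trial is aborted as soon as an edge leads to a touched vertex or its tree exceeds $K$ vertices. Otherwise, its \emph{outcome} is the unlabelled tree with its costs. In both cases, it touches at most $K+1$ vertices. The same rule can be run on $\mc T$.

\begin{lem}
\label{lem:trial}
Suppose that earlier trials of the same level $\lambda\leq m/2$ have touched at most $\tau$ vertices, where $\tau+K+1<n$. Conditional on all they revealed, the probability of any set of outcomes is at least
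\[
\kappa:=\Big(1-\frac{\tau+K+1}{n}\Big)^Ke^{-K\lambda^2/m}
\]
times its probability in $\mc T$.
\end{lem}
\begin{proof}
Before each probe, the unrevealed costs are conditionally independent. Each is uniform on some interval $(\lambda',m)$ with $0\leq\lambda'\leq\lambda$, and $\lambda'=0$ if neither endpoint has been probed. Consider the probe of an item. The density of finding exactly $k$ edges, with prescribed costs and all leading to untouched agents, is at least
\[
\Big(\frac{n-\tau-K}{m}\Big)^k\Big(1-\frac\lambda m\Big)^n\geq\Big(1-\frac{\tau+K+1}{n}\Big)^ke^{-\lambda^2/m}\cdot\alpha^ke^{-\alpha\lambda},
\]
as long as the budget is respected. Here we used $n\leq\alpha m\leq n+1$. The corresponding density in $\mc T$ is $\alpha^ke^{-\alpha\lambda}$. The same estimate holds for the probe of an agent, with rate one instead of $\alpha$. An outcome involves at most $K$ probes and $K$ edges, so multiplying these estimates proves the claim.
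\end{proof}

\section{Exponential Weights}
\label{sec:exp}

We now treat instances with few items. We start with an expansion property, for which we write $\Lambda(s):=4(m/s)\log(em/s)$.
\begin{lem}
\label{lem:expansion}
W.h.p., for all $1\leq s\leq n$, every set of $s$ agents is joined to every set of $s$ items by an edge of cost at most $\Lambda(s)$.
\end{lem}
\begin{proof}
The failure probability is at most $\sum_s\binom ms^2e^{-s^2\Lambda(s)/m}\leq\sum_s(em/s)^{-2s}=o(1)$.
\end{proof}

Next, we find a long envy chain. We use depth-first search, as \citet{krivelevich} do for long paths in random graphs.
\begin{lem}
\label{lem:long}
Let $\alpha>\Omega^2$. There exist constants $c,L>0$ such that, w.h.p., some PO matching has an envy chain with at least $cn$ agents and all gains at least $1/L$.
\end{lem}
\begin{proof}
The limit of $\alpha/\beta_h^2$ is $te^t>1$ if $\alpha\leq1/e$, and infinite otherwise. By Lemma~\ref{lem:exits}, we can fix $R$, $L$, and $K$ such that the expected number of admissible exits is at least three. We run $N:=\lfloor\eta n\rfloor$ trials with level $L$ and budget $K$, each revealing the block of its root. The constant $\eta>0$ is chosen such that $\kappa\geq2/3$ throughout. Note that a trial does not probe its exits.

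We maintain a stack of items. Each trial removes the top item and uses it as its root, or uses an untouched item if the stack is empty. Unless it is aborted, it pushes its admissible exits. The number of pushed items is at most $K$, and has conditional mean at least two by Lemma~\ref{lem:trial}. By the Azuma--Hoeffding inequality, w.h.p.\ the stack contains at least $N/4$ items before every trial in the second half.

Lemma~\ref{lem:trial} also shows that each trial, with conditional probability bounded away from zero, is completed and finds a witness of height one for its root. W.h.p., this happens for some trial in the second half, say with root $a$. Its ancestors are the trial that pushed $a$, the trial that pushed the root of that trial, and so on. Just before $a$ is removed, every item on the stack has been pushed by an ancestor. Hence, there are at least $N/(4K)$ ancestors. Their paths towards $a$, the witnesses along these paths, and the witness for $a$ together form a witness with distinct vertices. This yields the required chain.
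\end{proof}

We can now determine the order of $\log W$. The lower bound degrades only gradually when some agents may be reassigned.
\begin{thm}
\label{thm:exp}
Let $\Omega^2<\alpha\leq1$. There exist constants $c,C>0$ such that, w.h.p.,
\[
e^{cn}\leq W\leq e^{Cn}.
\]
Moreover, w.h.p.\ there is a PO matching $M$ such that, for all $r\geq0$, every PO matching $M'$ that differs from $M$ on at most $r$ agents has $W(M')\geq c\,e^{cn/(r+1)}$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:long}, some PO matching $M$ has an envy chain with $3s$ agents and gains at least $1/L$, where $s=\Theta(n)$. Note that $\Lambda:=\Lambda(s)$ is bounded. Let $\bm w$ support $M'$ with prices $\bm p$, and let $B$ consist of $s$ items of lowest price. Call an agent of the chain \emph{anchored} when she holds the same item in $M$ and $M'$, this item is not in $B$, and she has an edge of cost at most $\Lambda$ to $B$. By Lemma~\ref{lem:expansion}, at least $s-r$ agents are anchored.

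Deleting the reassigned agents leaves at most $r+1$ envy chains of $M'$, so one of them contains $k\geq s/(r+1)-1$ anchored agents. If $k\geq2$, apply Lemma~\ref{lem:lower} from its first to its last anchored agent. We take all $b_j$ in $B$, with $\ell_j=\Lambda$ for anchored agents and $\ell_j=m$ for the others. This gives
\[
W(M')\geq\frac1{L\Lambda}\Big(1+\frac1{L\Lambda}\Big)^{k-2}.
\]
The inequality is trivial for $k<2$. This proves the second statement, and $r=0$ gives the lower bound on $W$.

For the upper bound, let $M$ be any PO matching and let $1\leq s\leq n$. Each of the first $n-s$ agents in the picking order prefers her item to the $s$ items picked last. By Lemma~\ref{lem:expansion}, fewer than $s$ of these agents have $y_i>\Lambda(s)$. Thus, for $k\geq2$, the $k$-th largest $y_i$ is at most $\Lambda(\lfloor k/2\rfloor)$. It follows that, uniformly in $M$,
\[
\sum_i\log(1+y_i)=O\Big(\sum_{k=1}^n\log\frac{em}k\Big)=O(n).
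\]
Let $\epsilon_i$ be the minimum of one and all numbers $(x_{ib}-x_{ia})(1+x_{ia})^2$ with $x_{ia}<x_{ib}$. For $\epsilon\leq1$, a union bound gives $\Pr(\epsilon_i<\epsilon)\leq\int_0^\infty\epsilon(1+x)^{-2}dx=\epsilon$. As the $\epsilon_i$ are independent, w.h.p.\ $\sum_i\log(1/\epsilon_i)\leq2n$. Since $\delta_i\geq\epsilon_i/(1+y_i)^2$, Lemma~\ref{lem:crude} yields $\log W=O(n)$.
\end{proof}

\section{Polynomial Weights}
\label{sec:poly}

Throughout this section, $\alpha<\Omega^2$ and $\lambda:=\lceil\log^2n\rceil$. In Section~\ref{subsec:extend}, we bound the probability that a small partial matching extends to a PO matching. We use this to bound $W$ from above in Section~\ref{subsec:upper}, and prove that the bound is tight in Section~\ref{subsec:tight}.

\subsection{Extending Partial Matchings}
\label{subsec:extend}

Fix $\epsilon>0$ so small that $\beta:=e^{-t}-\epsilon$ and $z:=e^{-\alpha}-\epsilon$ are positive and $\sigma:=\alpha/\beta^2<1$. We need a quantitative form of the existence result of \citet{manurangsi}. Like \citet{gan}, we repeatedly discard contested items. Generating preferences by draws with replacement goes back to \citet{wilson}.

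\begin{lem}
\label{lem:envyfree}
Remove fixed sets of at most $\sqrt n$ agents and at most $\sqrt n$ items. Except with negligible probability, the remaining instance has an envy-free matching $\mu$ of all its agents, and
\[
\prod_ju_{j,\mu(j)}\geq\beta,\qquad z\leq\prod_j\max_au_{ja}\leq z+2\epsilon,
\]
where $j$ and $a$ range over the remaining agents and items.
\end{lem}
\begin{proof}
Let $m'$ be the number of remaining items. The variables $-\log\max_au_{ja}$ are independent and exponential with rate $m'$, so the second claim follows from a Chernoff bound.

For the first claim, give every agent a sequence of independent uniform draws from the items, and let the order of first appearances be her ranking. While some agent holds no item, she takes a \emph{turn}: she draws until she finds an item that nobody has drawn before, and takes it. Whenever she draws an item that is held, its holder loses it. The held items are thus exactly those drawn once. If the process stops, any item that an agent prefers to her own has been drawn at least twice. Hence, the final matching $\mu$ is envy-free.

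Choose $t'\in(t,1)$ with $e^{-t'}>\beta$. Among $\lfloor t'm'\rfloor$ independent uniform draws, the expected number of items drawn once is $(t'e^{-t'}+o(1))m$, and $t'e^{-t'}>\alpha$. By the bounded differences inequality, the process stops within $t'm'$ draws, except with negligible probability. Each of these draws ends the turn with conditional probability at least $1-t'$, and dispossesses a given agent with conditional probability at most $1/m'$. Except with negligible probability, no turn therefore has more than $n^{1/4}$ draws, and no agent has more than $n^{1/4}$ turns. The rank $r_j$ of $\mu(j)$ then satisfies $r_j\leq\sqrt n$, and $\sum_jr_j\leq t'm'$.

The sorted values of $-\log u_{ja}$ are independent of the draws. The $r$-th smallest can be written as $\sum_{k=1}^rE_{jk}/(m'-k+1)$, with independent standard exponential variables $E_{jk}$. Hence, $-\sum_j\log u_{j,\mu(j)}$ is at most $(m'-\sqrt n)^{-1}$ times a sum of at most $t'm'$ such variables. A Chernoff bound completes the proof.
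\end{proof}

Whether an item can be matched in a PO matching depends on the entire instance. The next lemma removes this dependence by deleting the relevant items and applying Lemma~\ref{lem:dominate} to what remains.
\begin{lem}
\label{lem:key}
Let $M_0$ match a set of agents $S$ into a set of items $T$ with $|T|\leq\lambda^2$, and let $B\subseteq T$. Condition on the costs between $S$ and $T$, and suppose that $y_i:=x_{i,M_0(i)}\leq\lambda$. Let $s_i\in[0,\lambda]$ for $i\in S$. For large $n$, the probability that
\begin{enumerate}[(i)]
\item some PO matching extends $M_0$,
\item every item $a$ with $y_i<x_{ia}<y_i+s_i$ for some $i\in S$ is a favourite, and
\item no item in $B$ is a favourite
\end{enumerate}
is at most $2(z+2\epsilon)^{|B|}\exp\big(-\sum_{i\in S}(\beta y_i+zs_i)\big)$.
\end{lem}
\begin{proof}
Reveal all costs of the agents in $S$. Let $C_1$ contain the items $a\notin T$ with $x_{ia}<y_i$ for some $i\in S$. Let $C_2$ contain the other items $a\notin T$ with $x_{ia}<y_i+s_i$ for some $i\in S$. Except with negligible probability, $T':=T\cup C_1\cup C_2$ has at most $\sqrt n$ items. Now reveal the instance without $S$ and $T'$, and take $\mu$ as in Lemma~\ref{lem:envyfree}.

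Under (i), every $a\in C_1$ is held by some $j\notin S$, and Lemma~\ref{lem:dominate} gives $u_{ja}\geq u_{j,\mu(j)}$. An agent satisfying this inequality exists with conditional probability $1-\prod_ju_{j,\mu(j)}\leq1-\beta$. Under (ii), every $a\in C_2$ is the cheapest item of some agent $j$, and $j\notin S$ because $a\notin C_1$. This requires $u_{ja}>\max_{b\notin T'}u_{jb}$ for some $j\notin S$, which has conditional probability at most $1-z$. These necessary conditions involve different items, so they are conditionally independent.

Next, reveal all remaining payoffs of items outside $B$. Event (iii) then has conditional probability at most $(\prod_{j\notin S}\max_{a\notin B}u_{ja})^{|B|}$. By Lemma~\ref{lem:envyfree} with $S$ and $B$ removed, this is at most $(z+2\epsilon)^{|B|}$, except with negligible probability. Up to a negligible term, the probability of (i)--(iii) is thus at most
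\[
(z+2\epsilon)^{|B|}\ \E\big[(1-\beta)^{|C_1|}(1-z)^{|C_2|}\big].
\]
The items outside $T$ fall independently in $C_1$ or $C_2$, with respective probabilities $\sum_iy_i/m$ and $\sum_is_i/m$ up to errors $O(\lambda^6/m^2)$. The expectation therefore equals $(1+o(1))\exp(-\sum_i(\beta y_i+zs_i))$. The resulting bound is at least $e^{-O(\lambda^3)}$, so the factor two absorbs the negligible term.
\end{proof}

We will sum this bound over small subgraphs. In such a sum, there are $n\leq\alpha m$ choices for an agent and $m$ for an item, and each edge cost has density $1/m$. An agent, her matching edge, an envy edge, and the envied item together contribute a factor of at most
\begin{equation}
\label{eq:step}
\alpha\int_0^\infty ye^{-\beta y}\,dy=\sigma.
\end{equation}
An agent with only her matching edge contributes at most $\alpha/\beta\leq\sigma$.

\begin{lem}
\label{lem:short}
W.h.p., every PO matching has the following properties: each agent has an unmatched item of cost at most $\lambda$, and each envy chain has fewer than $\lambda$ agents.
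\end{lem}
\begin{proof}
Fix an agent $i$ and an item $a$. Repeat the proof of Lemma~\ref{lem:key} with $S=\{i\}$, $T=\{a\}$, $B=C_2=\emptyset$, and $C_1=\{b\neq a:x_{ib}\leq\lambda\}$. It shows that some PO matching assigns $a$ to $i$ and matches all of $C_1$ with probability at most $2e^{-\beta\lambda}$. A union bound over $i$ and $a$ proves the first property, which implies $y_i\leq\lambda$ for all $i$. By Lemma~\ref{lem:key} and \eqref{eq:step}, a chain of $\lambda$ agents with $y_i\leq\lambda$ exists with probability at most $2m\sigma^\lambda=o(1)$.
\end{proof}

\subsection{Upper Bound}
\label{subsec:upper}

In view of Lemma~\ref{lem:refined}, it remains to bound $\Pi(M)$ for all PO matchings simultaneously.
\begin{prop}
\label{prop:upper}
For every $\theta\in(0,1/\gamma)$, w.h.p.\ $W=O\big(\lambda(n\log n)^{1/\theta}\big)$.
\end{prop}
\begin{proof}
Since $\rho(\theta)<1$, we can choose first $\epsilon$ and then $D$ such that
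\[
\rho':=\alpha\,\frac{z+3\epsilon}{z}\,F(\beta,z,\theta)<1,\qquad\zeta_D:=\sigma^D+\frac{e^{-\beta D}+1/D}{1-\sigma}<\frac\epsilon2.
\]
With every PO matching $M$ and envy chain $i_1,\dots,i_k$ we associate a subgraph, called its \emph{record}. It initially consists of the $k$ matching edges and $k-1$ envy edges of the chain. For $j=1,\dots,k$ in turn, we attach a path to $i_j$, called its \emph{tail}.

The tail starts with the edge to the item $b_j$ that defines $\ell_{i_j}$. If $b_j$ is not a favourite, the tail ends there. Otherwise, the holder of $b_j$ is heavy. The tail then follows the matching and envy edges of a shortest chain certifying this, up to the last agent of that chain. This chain has at most $D$ agents. If it has fewer, and its last agent $i$ has $y_i\leq D$, we add the edge that defines $\delta_i<1/D$. In all cases, we stop early upon reaching an item that is already in the record.

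The item of every recorded agent is recorded. Hence, all agents added by a tail are new, and all recorded edges are distinct. We label each tail with one of five types:
\begin{enumerate}[(a)]
\item it ends in a previously recorded item;
\item it consists of one edge, to a new item that is not a favourite;
\item it ends in its $D$-th new agent;
\item it ends earlier, in an agent $i$ with $y_i>D$;
\item it ends in an edge from a new agent $i$ to a new item $a$ with $0<d_{ia}<1/D$.
\end{enumerate}
Consider all distinct records with $k<\lambda$ and all edge costs at most $\lambda$. For large $n$, each has at most $\lambda^2$ items. Let $X$ be the sum of $\prod_{j\leq k}(1+g_j/\ell_{i_j})^\theta$ over these records, noting that each term is determined by the recorded costs. On the event of Lemma~\ref{lem:short}, every PO matching satisfies $\Pi(M)^\theta\leq X$ and $\max_i\ell_i\leq\lambda$.

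A subgraph can only be a record if conditions (i)--(iii) of Lemma~\ref{lem:key} hold for its agents, items, and matching edges. Here, $s_i=\ell_i$ on the main chain, $s_i=0$ for the other agents, and $B$ contains the ends of the tails of type (b). We bound $\E X$ by integrating the bound of that lemma over the recorded costs and summing over all subgraphs.

Fix the cost of the first edge of a tail, and sum over all other choices in that tail. The density $1/m$ of this edge cancels against the choice of a new item $b_j$. Type (b) thus contributes at most $z+2\epsilon$. By \eqref{eq:step}, types (c), (d), and (e) contribute at most $\sigma^D$, $e^{-\beta D}/(1-\sigma)$, and $D^{-1}/(1-\sigma)$, respectively. In type (a), there are at most $\lambda^2$ choices for the last item instead of $m$, so it contributes $O(\lambda^2/m)$. For large $n$, the total is at most $z+3\epsilon$, regardless of the earlier tails.

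After summing over the tails in reverse order, each agent $i_j$ with $j<k$ contributes at most
\[
\alpha\int_{\mathbb{R}^3_+}\Big(1+\frac g\ell\Big)^\theta e^{-\beta(x+g)}(z+3\epsilon)e^{-z\ell}\,dx\,dg\,d\ell=\rho'.
\]
The last agent contributes a constant, since $\int_0^\infty(1+1/\ell)^\theta e^{-z\ell}d\ell$ is finite for $\theta<1$. There are $m$ choices for $M(i_1)$. We conclude that $\E X=O\big(m\sum_k(\rho')^{k-1}\big)=O(n)$. By Markov's inequality, w.h.p.\ $X\leq n\log n$, and Lemma~\ref{lem:refined} gives the result.
\end{proof}

\subsection{The Exact Exponent}
\label{subsec:tight}

To obtain a matching lower bound, we look for a rare chain of large value whose spares can all be left unmatched. We estimate its probability by exponential tilting, a standard technique for maxima on weighted branching trees \citep[see, e.g.,][for the general theory]{jelenkovic}.

\begin{thm}
\label{thm:poly}
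Let $0<\alpha<\Omega^2$. Then $\log W/\log n$ converges in probability to $\gamma$.
\end{thm}
\begin{proof}
Proposition~\ref{prop:upper} gives the upper bound. For the lower bound, fix $\theta\in(1/\gamma,1)$ and $\eta\in(0,1/3)$. We first work in $\mc T$.

Call an admissible exit \emph{good} when all $\ell_j\in[1/L,L]$ on its path. Let $\phi(s)$ be the expected sum of $Y^s$ over the good exits of the root. The factors in Lemma~\ref{lem:exits} converge to $\rho(\theta)>1$. By monotone convergence, we can therefore fix $R$, $L$, and $K$ such that $\phi(\theta)>1$. As $\beta_h\geq e^{-t}$, the expected number of exits is at most $\rho(0)^R<1$. Hence $\phi(0)<1$, and $\phi(\theta')=1$ for some $\theta'\in(0,\theta)$.

Define the \emph{nodes} to be the root and, recursively, the admissible exits of nodes. The admissible exits of a node, their values, and their goodness depend only on its block and on the subtrees of non-preferred children of agents in the block. They are thus independent of the subtrees rooted at these exits. The nodes form a subcritical Galton--Watson tree with at most $K$ children per node, so their number $N$ has an exponential tail.

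For a node $v$ reached through good exits only, let $Y_v$ be the product of their values. Since $\phi(\theta')=1$, the formula $\E f(\xi)=\E\sum_{\text{good exits}}Y^{\theta'}f(\log Y)$ defines a positive, bounded random variable $\xi$. By independence, the sum over such nodes $v$ in generation $k$ satisfies
\[
\E\sum_vY_v^{\theta'}f(\log Y_v)=\E f(\xi_1+\dots+\xi_k),
\]
where the $\xi_j$ are independent copies of $\xi$. Take $k:=\lfloor(1-2\eta)\log n/(\theta'\E\xi)\rfloor$. By the law of large numbers, the expected number of these nodes with $n^{1-3\eta}\leq Y_v^{\theta'}\leq n^{1-\eta}$ is at least $n^{\eta-1}/2$ for large $n$.

Call such a node \emph{successful} when it also has a witness of height one whose edge costs at most one. This happens independently with a fixed positive probability. There are at most $N$ successful nodes, and $\E[N\mathbf{1}_{N>\lambda}]=o(1/n)$. For large $n$, it follows that
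\begin{equation}
\label{eq:success}
\Pr(N\leq\lambda\text{ and some node is successful})\geq2n^{2\eta/3-1}.
\end{equation}

We now define a trial with level $\lambda$ and budget $\lambda^5$. It first finds all nodes, using at most $K$ probes per node. It then probes the unprobed children and grandchildren of all agents probed so far. If $N\leq\lambda$ and no probe finds more than $2\lambda$ children, the budget suffices. In $\mc T$, the probability that one of the first $\lambda^5$ probes finds more is $o(1/n)$. By \eqref{eq:success}, with probability at least $n^{2\eta/3-1}$ the outcome contains:
\begin{enumerate}[(i)]
\item a witness for the root, with consecutive agents $i_1,\dots,i_r$ on a downward path;
\item a non-preferred child $b_j$ of each $i_j$, such that $b_j$ and its children in the outcome have been probed, and each of these children has a preferred item.
\end{enumerate}
Moreover, the associated gains and gaps satisfy $g_j,\ell_j\in[1/L,L]$ and $\prod_{j\leq r}(1+g_j/\ell_j)\geq n^{(1-3\eta)/\theta}$.

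In the finite instance, run $\lceil n^{1-\eta/2}\rceil$ such trials, each from an untouched item. Lemma~\ref{lem:trial} applies with $\kappa=1-o(1)$, so w.h.p.\ some trial has an outcome of this kind. Let the agents of its witness pick first, from the leaves upwards. Let the children of the items $b_j$ pick next. Each of them takes her cheapest item, which is one of her own children. The remaining agents pick in any order.

Each remaining agent has cost above $\lambda$ for every $b_j$. By Lemma~\ref{lem:short}, w.h.p.\ none of them takes such an item. All $b_j$ are then unmatched and have price zero. Lemma~\ref{lem:lower} gives
\[
W\geq L^{-2}(1+L^2)^{-2}\,n^{(1-3\eta)/\theta}.
\]
Letting $\eta\downarrow0$ and $\theta\downarrow1/\gamma$ completes the proof.
\end{proof}

\section{Bounded Weight Heuristic}
\label{sec:heuristic}

Table~\ref{table:exponents} evaluates Theorems~\ref{thm:exp} and~\ref{thm:poly} for several ratios, including the ratios 1, 2, 5, and 10 used by \citet{rossum}. In every case, a bound $\bar w=O(m)$ excludes some PO matching w.h.p.

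\begin{table}[htbp]
\centering
\caption{Growth of $W$. Exponents are computed from \eqref{eq:rho} and rounded.}
\label{table:exponents}
\begin{tabular}{lcccccc}
\toprule
Items per agent & 1 & 2 & 3 & 4 & 5 & 10\\
\midrule
$W$ & $e^{\Theta(n)}$ & $e^{\Theta(n)}$ & $e^{\Theta(n)}$ & $n^{2.12}$ & $n^{1.53}$ & $n^{1.14}$\\
\bottomrule
\end{tabular}
\end{table}

When $\alpha>\Omega^2$, the resulting loss can be nearly linear. Let the objective count the edges shared with the matching $M$ of Theorem~\ref{thm:exp}. Its true optimum is $n$, and any polynomial bound $\bar w$ loses at least a constant multiple of $n/\log n$. When $\alpha<\Omega^2$, we can show that even a slowly growing bound loses only $o(n)$, simultaneously for all objectives with coefficients in $[0,1]$.

\begin{prop}
Let $\alpha<\Omega^2$, $\eta>0$, and $\bar w\to\infty$. W.h.p., every PO matching agrees on all but $\eta n$ agents with a PO matching $M'$ satisfying $W(M')\leq\bar w$.
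\end{prop}
\begin{proof}
We work on the events of Lemma~\ref{lem:short} and of Lemma~\ref{lem:envyfree} with nothing removed. Count tails as in Proposition~\ref{prop:upper}, now starting from any of the $m$ items. This shows that the expected number of agents who are heavy in some PO matching is at most $2m\zeta_D+O(\lambda^2)$. By taking $D$ large, we ensure with probability arbitrarily close to one that there are at most $\eta n/2$ of them. In addition, Lemma~\ref{lem:dominate} and $1-u\leq-\log u$ give $\sum_iy_i\leq m\log(1/\beta)$ for every PO matching $M$.

Fix $M$ and a constant $Q\geq1$. For light $i$, set $p_{M(i)}:=Q(2+2D^2)^{D-h_i}$ and $w_i:=2Dp_{M(i)}$. Set all other prices to zero and all other weights to one. The argument of Lemma~\ref{lem:refined} shows that $w_id_{ia}\geq Q+p_{M(i)}-p_a$ for light $i$ and $a\neq M(i)$.

Let $M'$ be a matching supported by $\bm w$, and suppose that it reassigns $r$ light agents. In $M$, the light agents hold all items of positive price. Therefore,
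\[
0\geq\sum_iw_id_{i,M'(i)}\geq Qr-\sum_iy_i.
\]
For a large enough constant $Q$, this gives $r\leq\eta n/2$. All weights lie between one and a constant, so $W(M')\leq\bar w$ for large $n$.
\end{proof}

Our results do not cover the critical case $\alpha=\Omega^2$. They also assume continuous payoffs, whereas the experiments of \citet{rossum} use integer payoffs with ties, for which the threshold and exponent may differ. Finally, $W$ guarantees exactness for all objectives at once, and a single objective drawn independently of the payoffs may require a smaller bound.

\end{document}
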